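# Kernel Regularity and Uniform Rates in Regression Estimation Under Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim and Kim (2002) studied kernel regression in dimension $d$ for stationary sequences with strong mixing coefficients $O(k^{-p})$, assuming a Hölder continuous kernel. For $p>1$ and compactly supported kernels we find how far this assumption can be weakened. Consider kernels with modulus of continuity $\exp\{-c\sqrt{\log(1/t)}\}$. With their bandwidth, their pointwise rate for the Lipschitz case holds uniformly on compact sets, almost surely and up to a factor $n^\epsilon$, for all such kernels and sequences if and only if
$$c^2\ge \frac{d\log 2}{2\{(d+1)p+d\}}.$$
Below this threshold we determine the worst-case exponent. For slightly rougher kernels there may be no algebraic rate at all. Neither loss occurs under β-mixing at the same rate.

*Keywords.* Kernel regression, strong mixing, modulus of continuity, lower bounds.
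*AMS 2000 subject classifications.* Primary 62G08, 62G20; Secondary 60G10.

## 1. Introduction

This paper asks how regular a kernel must be for a regression estimator to keep its rate uniformly when the data are dependent. Let $Z_i=(X_i,Y_i)$ be strictly stationary with values in $\mathbb R^d\times\mathbb R$. The function $r(x)=\mathbb E(Y\mid X=x)$ is estimated by $r_n=R_n/f_n$, with $0/0=0$, where
$$R_n(x)=\frac1{nh^d}\sum_{i=1}^nY_iK\Big(\frac{x-X_i}h\Big),\qquad f_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).$$

Following Kim and Cox (1996), Kim and Kim (2002) treat α-mixing at rate $k^{-p}$ with no condition on joint densities. In the Lipschitz case they obtain the pointwise rate $n^{-1/[d(1+1/p)+2]}$. Their uniform consistency theorem needs a Hölder kernel, and its lower bound on $p$ tends to infinity as the Hölder exponent decreases. This suggests a trade-off between the regularity of the kernel and the amount of dependence.

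Later upper bounds under strong mixing and related conditions include Johannes and Subba Rao (2007), Hansen (2008), and Lovas and Tukora (2026). For independent or β-mixing data, entropy conditions on the translates of $K$ can replace smoothness; see Giné and Guillou (2002), Escanciano (2020), and the maximal inequalities of Deb and Mukherjee (2024). The coupling behind the β-mixing results has no dimension-free analogue under α-mixing (Dehling, 1983). We know of no earlier result showing that the regularity of the kernel really changes the uniform rate when β-mixing is weakened to α-mixing.

We show that the trade-off exists, that it begins below the Hölder scale, and that its constant can be computed. The main result is an example in which the observations falling in one window all lie on a hyperplane of a finite projective space, although the sequence mixes at the prescribed rate. One translate of the kernel detects that hyperplane. A matching upper bound shows that the exponent of the example is the worst possible whenever the kernel's roughness is the dominant source of error. Section 2 states the results and Section 3 proves them.

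## 2. Theoretical Results

Write
$$\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\sigma(Z_i,i\le0),\ B\in\sigma(Z_i,i\ge k)\}.$$
Let $\beta(k)$ be the total variation distance between the joint law of this past and future and the product of their laws. We use the maximum norm on $\mathbb R^d$, and $C$ denotes a constant that may change from line to line. The assumptions are as follows.

**(A1)** $K\ge0$ has compact support and $\int K=1$.

**(A2)** $|K(x)-K(y)|\le C\omega(\|x-y\|)$ for $0<\|x-y\|\le1$, where $\omega$ is a given nondecreasing function with $\omega(0+)=0$.

**(A3)** The density $f$ of $X$ and the function $\psi=rf$ are Hölder continuous on $\mathbb R^d$ with exponent $s\in(0,1]$, and $f$ is bounded away from zero on a compact set $S$.

**(A4)** $Y$ has moments of all orders.

**(A5)** $\alpha(k)\le Ck^{-p}$ with $p>1$.

**(A6)** $h\sim c_0n^{-\theta}$ with $c_0,\theta>0$ and $b:=\theta d(1+1/p)<1$.

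Set
$$\Delta_n=\sup_{x\in S}|r_n(x)-r(x)|,\qquad \Gamma=\sqrt{\frac{p(1-b^2)}{2d\log2}},\qquad \omega_c(t)=e^{-c\sqrt{\log(1/t)}}\quad(c>0).$$
We give the lower bound first.

**Theorem 2.1.** *Fix $d\ge1$, $p>1$, $S=[0,1]^d$ and a bandwidth sequence satisfying (A6). Suppose that $\omega(t)/t$ is nonincreasing near $0$ and tends to infinity as $t\to0$. Then there exist*

- *a kernel satisfying (A1) and (A2),*
- *a strictly stationary sequence with $\alpha(k)\le k^{-p}$, in which $X_i$ is standard normal and $Y_i$ is a fair sign independent of $X_i$, and*
- *integers $n_1<n_2<\cdots$,*

*such that for every $\epsilon>0$, almost surely,*
$$\Delta_n\ge(\log n)^{-3}\,\omega\big(e^{-(\Gamma+\epsilon)^2\log^2n}\big)\quad\text{for } n=n_l \text{ and all large } l.$$
*In particular, for $\omega=\omega_c$ one has $\Delta_n\ge n^{-c\Gamma-o(1)}$ along this subsequence.*

The constant $\Gamma$ cannot be improved.

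**Theorem 2.2.** *Under (A1)–(A6) with $\omega=\omega_c$,*
$$\Delta_n=o(n^{-\gamma})\quad a.s.\qquad\text{for every }\gamma<\min\Big\{s\theta,\ \frac{1-b}2,\ c\Gamma\Big\}.$$

At the bandwidth of Theorem 2.2 of Kim and Kim (2002), these results give an exact threshold.

**Theorem 2.3.** *Let $p>1$, $s=1$, $h\sim n^{-\theta}$ with $\theta=1/[d(1+1/p)+2]$, and*
$$c_*=\sqrt{\frac{d\log2}{2\{(d+1)p+d\}}}.$$
*The statement "$\Delta_n=o(n^{-\gamma})$ a.s. for all $\gamma<\theta$" holds for all kernels, sequences and sets $S$ satisfying (A1)–(A5) with $\omega=\omega_c$ if and only if $c\ge c_*$. If $c<c_*$, the supremum of the exponents $\gamma$ valid for all of them is $\theta c/c_*$.*

For comparison we record what the standard coupling argument gives under β-mixing.

**Proposition 2.1.** *Assume (A1)–(A6) with $\omega(t)=\exp\{-c(\log(1/t))^a\}$ for some $a,c>0$. If also $\beta(k)\le Ck^{-p}$, then $\Delta_n=o(n^{-\gamma})$ a.s. for every $\gamma<\min\{s\theta,(1-b)/2\}$.*

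**Remark 2.1.** A Hölder kernel satisfies (A2) with $\omega_c$ for every $c$. For compactly supported kernels, Theorem 2.2 therefore gives uniform strong consistency whenever $p>\max\{1,\theta d/(1-\theta d)\}$. In this range the dependence on the Hölder exponent in condition (2.1) of Kim and Kim (2002) is unnecessary. The trade-off that remains is the term $c\Gamma$.

**Remark 2.2.** Take $\omega(t)=\exp\{-(\log(1/t))^{1/3}\}$ and any $p>1$, however large. The kernel of Theorem 2.1 has the rate of Proposition 2.1 for every β-mixing sequence covered there. For the α-mixing example, $\Delta_n\ge\exp\{-C(\log n)^{2/3}\}$ along a subsequence, so no algebraic rate holds even in probability.

**Remark 2.3.** Theorem 2.1 concerns the estimator $r_n$ and is not a minimax bound. Its kernel and process depend on the bandwidth sequence, but they do not change with $n$. Of the three exponents in Theorem 2.2, we prove sharpness only for the third. The first two are the bias and standard deviation bounds of Kim and Kim (2002).

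## 3. Proofs

We begin with the tools for the example. Let $q$ be prime and $D\ge3$. A *flag* is a chain $F_1\subset\cdots\subset F_{D-1}$ of subspaces of $\mathbb F_q^D$ with $\dim F_i=i$. Put $F_0=\{0\}$ and $F_D=\mathbb F_q^D$. To *update level $i$* is to redraw $F_i$ uniformly among the $q+1$ subspaces strictly between $F_{i-1}$ and $F_{i+1}$.

The transition operator $P_i$ of this update is an orthogonal projection in $L^2$ of the uniform law on flags. Put
$$\lambda=\frac{2\sqrt q}{q+1}<1,\qquad y_i(\varphi)=\|\varphi-P_i\varphi\|_2.$$
Related walks appear in Brown (2000) and Diaconis and Ram (2000). The next lemma combines a Dobrushin-type comparison with the method of angles between subspaces (see Kassabov, 2011).

**Lemma 3.1.** *One has $y_i(P_i\varphi)=0$ and*
$$y_j(P_i\varphi)\le y_j(\varphi)+\tfrac\lambda2\,y_i(\varphi)1_{\{|i-j|=1\}}\qquad(j\ne i).\tag{3.1}$$
*Moreover $\|\varphi-\mathbb E\varphi\|_2\le(1-\lambda)^{-1}\sum_iy_i(\varphi)$.*

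*Proof.* For $|i-j|\ge2$ the projections commute, which gives (3.1).

Let $|i-j|=1$. Given the other subspaces, $F_i$ and $F_j$ form a uniform incident point–line pair in a projective plane of order $q$. The point–line–point walk has matrix $(qI+\mathbf 1\mathbf 1^{\top})/(q+1)^2$, with eigenvalues $1$ and $(\lambda/2)^2$.

By Jordan's decomposition of two projections, $L^2$ is an orthogonal sum of two invariant parts. On the first, $P_i$ and $P_j$ commute. The second is an orthogonal sum of planes in which their ranges are lines at an angle of cosine $\lambda/2$, and the same holds for $Q_i=I-P_i$ and $Q_j=I-P_j$. Split $\varphi=\varphi_0+\varphi_1$ accordingly. Then
$$Q_jP_i\varphi=(P_iQ_j\varphi_0+Q_j\varphi_1)-Q_jQ_i\varphi_1.$$
The bracket has norm at most $y_j(\varphi)$, and the last term has norm at most $\frac\lambda2y_i(\varphi)$. This proves (3.1).

Consequently, applying $P_i$ lowers $\sum_jy_j$ by at least $(1-\lambda)\|\varphi-P_i\varphi\|_2$. Apply the projections cyclically. The norms of the increments sum to at most $(1-\lambda)^{-1}\sum_jy_j(\varphi)$, and the limit is fixed by every $P_i$. Any two flags are connected by updates, so the limit is the constant $\mathbb E\varphi$. □

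**Lemma 3.2.** *Let $\eta>0$. There is a prime $q$ such that, for all large $n$, there are a dimension $D=D(n)\to\infty$ and a strictly stationary sequence $(W_k)$, each term uniform on the $N$ one-dimensional subspaces of $\mathbb F_q^D$, with the following properties.*

1. *$\log N\le(d\Gamma^2+\eta)\log^2n$.*
2. *Its strong mixing coefficients satisfy $\sup_{k\ge1}(n^bk)^p\alpha_W(k)\to0$ as $n\to\infty$.*
3. *With probability tending to one, all $W_k$ with $0\le k\le2n^{1-b}$ lie in one hyperplane.*

*Proof.* **Step 1: the schedule.** Place independent Bernoulli markers on $\mathbb Z$. Put $\zeta_k=0$ if the distance from $k$ back to the last marker at or before $k$ is odd and at most $R$, and put $\zeta_k=1$ otherwise. This sequence is stationary and $R$-dependent, and it never has two consecutive zeros. With rare markers and large $R$, the probability $\varrho=P(\zeta_0=1)$ is as close to $1/2$ as we wish.

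Take independent copies $\zeta^0,\zeta^1,\dots$ and let $\mathcal T_0=\mathbb Z$. Index the points of $\mathcal T_j$ in order, giving index $0$ to the last nonpositive one. Keep the $k$th point in $\mathcal T_{j+1}$ if $\zeta^j_k=1$. The sets $\mathcal T_j$ are jointly stationary, since a time shift moves the index origin by an amount independent of $\zeta^j$. Also $P(0\in\mathcal T_j)=\varrho^j$.

Take $q$ so large that $\kappa=p/(\log_2q-3)\in(0,1]$. For a small $\epsilon>0$ put
$$j_0=\lceil b\log_2n\rceil,\qquad H_j=\lceil\kappa(j+j_0)\rceil,\qquad J=\Big\lceil\frac{(1-b+\epsilon)\log n}{\log(1/\varrho)}\Big\rceil.$$
Divide the levels $1,2,\dots$ into consecutive bands of sizes $H_0,H_1,\dots$. If level $i$ lies in band $j$, put $\pi_i=2^j$ and call the points of $\mathcal T_j$ the *$i$-times*. Let $D-1=H_0+\cdots+H_J$. Higher levels are used only for counting in Step 4.

**Step 2: the sequence.** Given the schedule, let $F(t)$, $t\in\mathbb Z$, be the Markov chain on flags with uniform marginals that evolves as follows. At time $t$, update in decreasing order all levels $i<D$ for which $t$ is an $i$-time. Put $W_k=F_1(kH_0)$. This sequence is strictly stationary.

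The hyperplane $F_{D-1}(t)$ changes only at times in $\mathcal T_J$, and $2n^{1-b}H_0\varrho^J\to0$. This proves (3). Further,
$$\log_2N\le D\log_2q=(1+o(1))\,\kappa\log_2q\,(Jj_0+J^2/2).$$
For large $q$, small $\epsilon$ and $\varrho$ near $1/2$, the coefficient of $\log_2^2n$ on the right is arbitrarily close to $p(1-b^2)/2$. This proves (1).

**Step 3: separating past and future.** Let $g\ge H_0$, $A\in\sigma(F_1(t),t\le0)$ and $B\in\sigma(F_1(t),t\ge g)$. Put $e_1=g$, and let $e_{i+1}$ be the first $(i+1)$-time strictly after $e_i$. Call an update of level $i$ at time $t$ *early* if $0<t<e_i$ and *late* if $t\ge e_i$.

No late update precedes an early update of the same or an adjacent level. For instance, an early update of level $i+1$ occurs no later than $e_i$, and at equal times higher levels go first. Updates of nonadjacent levels commute, so all early updates may be performed first. They turn $F(0)$ into a flag $G$, which is uniform given the schedule.

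Given the schedule, the past and $G$, the probability of $B$ is $\varphi(G)$. Here $0\le\varphi\le1$, and $\varphi$ depends only on the list of late updates.

We claim that this list is independent of the schedule up to time $0$. The latter is a function of the sequences $(\zeta^j_k)_{k\le0}$. The late $(i+1)$-times are obtained from the late $i$-times by dropping the first one and, if a band ends at $i$, thinning the rest. So the late list is a function of the sequences $(\zeta^j_{m_j+k})_{k\ge1}$, where $m_j$ counts the early updates at the top level of band $j$.

The number $m_j$ depends only on $\zeta^0,\dots,\zeta^{j-1}$. Within a band each level has one more early update than the preceding level, so $m_j\ge H_j-1\ge R$ for large $n$. Given $\zeta^0,\dots,\zeta^{j-1}$, the two pieces of $\zeta^j$ therefore have a fixed product law. The claim follows by induction on $j$.

Thus the conditional probabilities of $A$ and $B$ given the schedule are independent, and it suffices to bound the conditional covariance. If the early updates have levels $i_1,\dots,i_m$ in order, its absolute value is at most
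$$\|P_{i_1}\cdots P_{i_m}\varphi-\mathbb E\varphi\|_2.$$

To apply Lemma 3.1, put a unit of mass at each level and go through the early updates backwards. An update of level $i$ removes the mass there and gives $\lambda/2$ times that mass to each neighbouring level. The final masses dominate the numbers $y_i(P_{i_1}\cdots P_{i_m}\varphi)$.

Mass starting at level $a$ follows paths that begin at the last $a$-time before $e_a$. From level $i$ at time $t$, a path moves either

- up, to the last $(i+1)$-time $\le t$, or
- down, to the last $(i-1)$-time $<t$.

It stops on reaching a time $\le0$. A path with $L$ moves carries mass $(\lambda/2)^L$. No stopped path extends another, so $\sum2^{-L}\le1$ over the paths from a given level. If every stopped path has at least $L_0$ moves, it follows that
$$|P(A\cap B)-P(A)P(B)|\le\frac{D\lambda^{L_0}}{1-\lambda}.\tag{3.2}$$

**Step 4: the length of a path.** From an $i$-time, a down move followed by an up move reaches the preceding $i$-time. The opposite order reaches that time or an earlier one. Both moves are monotone in $t$. We may therefore reorder a path so that it climbs from $a$ to a level $z$ and then descends to its final level $a'$, still ending at a time $\le0$. Its length is $L=2z-a-a'$.

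For $a'\le i\le z$, let $t_i$ be the time at level $i$ on the descent, and put $t_i=t_{a'}$ for $i<a'$. By induction on $i$, $t_i<e_i$. Let $w_i$ count the $i$-times in the open interval $(t_i,e_{\min(i,a)})$. Then $w_1\ge g-1$ and $w_z=0$.

For $i<z$, the interval defining $w_{i+1}$ contains at least $w_i+1_{\{i<a\}}-1_{\{i\ge a'\}}$ of the $i$-times. Indeed, it gains $e_i$ when $i<a$ and loses only $t_{i+1}$ when $i\ge a'$. Thinning never deletes two consecutive points, so
$$\pi_{i+1}(w_{i+1}+1)\ge\pi_i(w_i+1)+\pi_i\big(1_{\{i<a\}}+1_{\{i<a'\}}-1\big).$$
Put $\Lambda(i)=\sum_{l<i}\pi_l$ and interpolate linearly, so that $\Lambda$ is convex and increasing. Summing over $i<z$ gives, with $u=(a+a')/2$,
$$\Lambda(z+1)\ge g+\Lambda(a)+\Lambda(a')\ge g+2\Lambda(u).\tag{3.3}$$

If $\lfloor u\rfloor$ lies in band $j$, then
$$\Lambda(u+H_j)-2\Lambda(u)=H_0+\sum_{l=1}^j(H_l-H_{l-1})2^l\le H_0+2^{j+1}.$$
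Hence $\Lambda(u+H_j-2)\le2\Lambda(u)+H_0$, and (3.3) yields $z-u\ge H_j-3$.

Let $z$ lie in band $j'$. Either $j'\le j+1$, or all of band $j'-1$ lies between $u$ and $z$. In both cases $z-u\ge H_{j'}-4$. Thus
$$L\ge2H_{j'}-8,\qquad g\le\Lambda(z+1)\le H_{j'}2^{j'+1}.$$

Now let $j$ be the least nonnegative integer with $g\le H_j2^{j+1}$. We may take $L_0=2H_j-8$ in (3.2). Since
$$\lambda^{2H_j}\le(4/q)^{\kappa(j+j_0)}=2^{-(p+\kappa)(j+j_0)},\qquad n^bg\le2(j+j_0)2^{j+j_0},$$
the bound (3.2), multiplied by $(n^bg)^p$, is at most $CD(j+j_0)^p2^{-\kappa(j+j_0)}$. As $D=O(j_0^2)$, this tends to zero uniformly in $j$. This proves (2). □

**Proof of Theorem 2.1.** We superpose independent components $l=1,2,\dots$. Component $l$ uses Lemma 3.2 with $\eta=1/l$ and $n=n_l$. The integers $n_l$ are chosen successively, each large enough for all the requirements below. When one component is under discussion we omit $l$ and write $h=h_{n_l}$.

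*The components.* Put $\sigma=n^{-b}$ and $t=\lfloor n^{\theta d/p}/\log n\rfloor$. Then
$$\sigma t\sim n^{-\theta d}/\log n,\qquad \sigma t^{1+p}\to0.$$
Each integer is a *start* with probability $\sigma$, independently of everything else. Index the starts in order, with index $0$ for the last nonpositive one. The component is *active* at time $i$ if there is a start in $(i-t,i]$. Its label is then $W_k$, where $k$ is the index of the latest start. At other times the label is empty. The label process is stationary.

To bound its mixing coefficient at lag $g$, ignore the starts at or before $g'=\max(g-t,0)$ when forming the future. This alters the future with probability at most $\sigma t1_{\{g<t\}}$. The altered future is a function of the starts after $g'$ and of $(W_{\nu+k})_{k\ge1}$, where $\nu\sim\mathrm{Bin}(g',\sigma)$ counts the starts in $(0,g']$.

Condition on all starts. By stationarity of $W$, the conditional probabilities of a past event and an altered future event depend on disjoint sets of starts. Hence
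$$\alpha^{(l)}(g)\le\sigma t1_{\{g<t\}}+\mathbb E\,\alpha_W(\nu+1).$$
Chernoff's bound gives $\mathbb E(\nu+1)^{-p}\le C(1+\sigma g')^{-p}\le C(\sigma g)^{-p}$. By Lemma 3.2(2), $\alpha^{(l)}(g)\le2^{-l}g^{-p}$ for all $g$ once $n_l$ is large.

*The kernel.* Following Singer (1938), identify $\mathbb F_q^D$ with the field of order $q^D$. Its one-dimensional subspaces form the cyclic group $\mathbb F_{q^D}^*/\mathbb F_q^*\cong\mathbb Z_N$. The hyperplanes $\{w:\operatorname{Tr}(aw)=0\}$ become the translates of one set $\mathcal D\subset\mathbb Z_N$, with $\#\mathcal D\le N/2$.

Put $M=M_l=\lceil N^{1/d}\rceil$ and define a homomorphism from $\mathbb Z^d$ to $\mathbb Z_N$ by
$$\iota(k)=k_1+k_2M+\cdots+k_dM^{d-1}\pmod N.$$
For each $w\in\mathbb Z_N$ fix $\bar w\in\{0,\dots,M-1\}^d$ with $\iota(\bar w)=w$. Let $\chi:\mathbb R^d\to[0,1]$ be Lipschitz, equal to $1$ for $\|x\|\le1/8$ and to $0$ for $\|x\|\ge1/4$. Put $\Omega_l=\omega(1/M_l)$ and
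$$K_l(x)=\sum_{\|k\|<M,\ -\iota(k)\in\mathcal D}\chi(Mx-k),\qquad K=C_0\Big(K_0+\sum_{l\ge1}\Omega_lK_l\Big).$$
Here $K_0$ is a Lipschitz density supported in $[-1,1]^d$, and $C_0$ normalizes the integral.

Arrange that $\Omega_{l+1}\le2^{-l}\Omega_l$, that $\Omega_{l+1}M_{l+1}\ge2^l\Omega_lM_l$, and that $C_0\ge1/2$. The increment of $K$ over a distance $\delta$ is at most
$$C\delta+C\sum_l\Omega_l\min(1,M_l\delta).$$
Splitting the sum at $M_l=1/\delta$ bounds this by $C\omega(\delta)$. Thus (A1) and (A2) hold.

*The observations.* Let $z_l=2^{-l}(1,\dots,1)$. We may assume that the cubes of radius $3h_{n_l}$ about the points $z_l$ are disjoint and lie in $S$. If $l$ is the least component active at time $i$, and its label is $w$, put
$$X_i=z_l+h(\bar w+U_i)/M,\qquad Y_i=1,$$
where the $U_i$ are independent and uniform on $[-1/8,1/8]^d$.

Let $a_l$ be the probability of this case and $\mu_l$ the resulting law of $Z_i$. We may assume $a:=\sum a_l\le1/4$, and then $a_l\asymp h^d/\log n$. Under $\mu_l$ the density of $X_i$ is at most $8^dh^{-d}$.

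Let $\mu$ be the marginal law required in the theorem. For large $n_l$,
$$\mu_0=\Big(\mu-\sum_la_l\mu_l\Big)\Big/(1-a)$$
is therefore a probability measure. When no component is active, draw $Z_i$ independently from $\mu_0$.

The sequence $(Z_i)$ is strictly stationary with marginal $\mu$, so $r\equiv0$. Strong mixing coefficients are subadditive over independent processes (Bradley, 2005, Theorem 5.1). Hence $\alpha(k)\le k^{-p}$.

*The error at $n=n_l$.* Each exceptional event below has probability tending to zero as $n_l\to\infty$, uniformly in the other choices. We take $n_l$ so large that their total probability is at most $2^{-l}$.

With high probability there are at most $2n^{1-b}$ starts in $[1,n]$. By Lemma 3.2(3), all labels of component $l$ in the sample then lie, with high probability, in one translate $\mathcal D+v$. Put
$$x=z_l+\frac{h\bar v}M,\qquad x'=x+\frac h{2M}(1,0,\dots,0),$$
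$$G(u,y)=y\Big\{K\Big(\frac{x-u}h\Big)-K\Big(\frac{x'-u}h\Big)\Big\}.$$
For an observation of component $l$ with label $w$, the term $K_l$ equals $1_{\{w\in\mathcal D+v\}}$ at $x$ and $0$ at $x'$. The other terms of $K$ change by $o(\Omega_l)$ as $l\to\infty$. So, on the support of $\mu_l$,
$$G=C_0\Omega_l\big(1_{\{w\in\mathcal D+v\}}+o(1)\big).\tag{3.4}$$
Also $G$ vanishes on the supports of the other $\mu_{l'}$, $l'\ge1$, and $\int G\,d\mu=0$.

The number of observations from component $l$ has mean $na_l$. Its variance is at most
$$na_l+2n\sum_{k\ge1}\min(a_l,k^{-p})\le Cna_l^{1-1/p}=o\big((na_l)^2\big),$$
because $b<1$. By (3.4), these observations contribute $(1+o(1))C_0\Omega_lna_l$ to $\sum_{i\le n}G(Z_i)$ with high probability.

Given all components, the observations drawn from $\mu_0$ are independent. By (3.4) and $\#\mathcal D\le N/2$, their contribution has conditional mean at least $-(2/3+o(1))C_0\Omega_lna_l$. Since $|G|\le C\Omega_l$, its conditional variance is at most $Cnh^d\Omega_l^2=o((\Omega_lna_l)^2)$. Therefore, with high probability,
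$$R_n(x)-R_n(x')\ge\frac{\Omega_l}{C\log n}.$$

Markov's inequality, applied to the number of $X_i$ within $3h$ of $z_l$, shows that $f_n(x)$ and $f_n(x')$ are at most $\log n$ with high probability. Since $|R_n|\le f_n$, we obtain $\Delta_n\ge\Omega_l(\log n)^{-3}$.

Finally $\log M_l\le(\Gamma^2+o(1))\log^2n_l$ by Lemma 3.2(1). The Borel–Cantelli lemma completes the proof. □

We turn to the upper bound. The next lemma combines the stopping argument of Hoffmann-Jørgensen (1974) with the use of Grothendieck's inequality for strong mixing due to Dehling and Philipp (1982).

**Lemma 3.3.** *Let $V_1,\dots,V_k$ be random vectors indexed by a finite set $\mathcal F$, with all coordinates at most $1$. Suppose that, for every $i$, the strong mixing coefficient between $(V_l)_{l\le i}$ and $(V_l)_{l\ge i+2}$ is at most $\delta/k$, where $0<\delta<1/2$. Put*
$$\nu_\phi(I)=\max_{I'\subset I}\sum_{i\in I'}V_i(\phi),\qquad \mathcal N(a)=\#\{\phi:\nu_\phi([1,k])>a\},$$
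*where $I'$ runs over intervals, including the empty one. Assume that $P(\nu_\phi([1,k])>1)\le1/2$ for each $\phi$, and that $P(\mathcal N(1)>M)\le1/4$ for some $M>0$. Then, with $m=\lceil\log_2(1/\delta)\rceil$ and any integer $j\ge1$,*
$$P\big\{\mathcal N(5m^22^j)>mM(44j\delta)^j\big\}\le3\delta.$$

*Proof.* For every $i$,
$$\nu_\phi([1,k])\le\nu_\phi([1,i-1])+2+\nu_\phi([i+2,k]).\tag{3.5}$$
We first show that, for any subfamily of $\mathcal F$ and any $a,M'\ge0$,
$$P(\mathcal N(a)>M')\le\tfrac12\quad\Longrightarrow\quad P\big(\mathcal N(m(a+2))>mM'\big)\le3\delta.\tag{3.6}$$

Let $p_l=P(\mathcal N(l(a+2))>lM')$. Let $\tau$ be the first $i$ at which more than $M'$ indices have $\nu_\phi([1,i])>a$. On the event defining $p_{l+1}$ we have $\tau\le k$, and by (3.5) more than $lM'$ indices have $\nu_\phi([\tau+2,k])>l(a+2)$. Summing over the values of $\tau$ gives $p_{l+1}\le p_l/2+\delta$. Hence $p_m\le2^{-m}+2\delta$, which proves (3.6).

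Applied to single indices with $M'=0$, (3.6) gives $P(\nu_\phi([1,k])>3m)\le3\delta$.

Now let $a\ge3m$. Let $A_i$ be the set of $\phi$ for which $\nu_\phi([1,i])$ exceeds $a$ for the first time at $i$. Let $B_i=\{\phi:\nu_\phi([i+2,k])>a\}$. Replace $A_i$ by the empty set if $\sum_{l\le i}\#A_l>M'$, and replace $B_i$ by the empty set if $\#B_i>M'$. On $\{\mathcal N(a)\le M'\}$ nothing is replaced, and (3.5) gives
$$\mathcal N(2a+2)\le\sum_i\#(A_i\cap B_i).$$

Grothendieck's inequality says that if a real matrix satisfies $|\sum c_{AB}s_At_B|\le\epsilon$ for all scalars $s_A,t_B\in[-1,1]$, then $|\sum c_{AB}\langle x_A,y_B\rangle|\le2\epsilon$ for all vectors in the unit ball of a Hilbert space. Apply it to
$$c_{AB}=P(A_i=A,B_i=B)-P(A_i=A)P(B_i=B),$$
for which $\epsilon=4\delta/k$ is valid. The indicator vectors of $A_i$ and $B_i$ have norm at most $\sqrt{M'}$, so
$$\mathbb E\,\#(A_i\cap B_i)\le\sum_\phi P(\phi\in A_i)P(\phi\in B_i)+\frac{8\delta M'}k\le3\delta\,\mathbb E\,\#A_i+\frac{8\delta M'}k.$$
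The sum over $i$ is at most $11\delta M'$. By Markov's inequality,
$$P\big\{\mathcal N(a)\le M',\ \mathcal N(2a+2)>44j\delta M'\big\}\le\frac1{4j}.$$

Use this $j$ times, starting from $a=3m$ and $M'=M$. It gives $P(\mathcal N(a)>M(44j\delta)^j)\le1/2$ with $a+2=2^j(3m+2)\le5m2^j$. An application of (3.6) finishes the proof. □

**Lemma 3.4.** *Assume (A3), (A5) and $b<1$, and put $v=n^{-\theta d}$. Let $\mathcal F_n$ be a finite family of measurable functions $\phi(x,y)$ with $|\phi|\le1$. Suppose that each vanishes unless $x$ lies in some cube of side $Cn^{-\theta}$ inside a fixed bounded set. Let $0\le\tau<(1-b)/2$ and suppose that*
$$\limsup_n\frac{\log2\,\log\#\mathcal F_n}{\log^2n}<\Phi(\tau):=(1-b-2\tau)\Big\{\frac{p(1+b)}2-\tau\Big\}.\tag{3.7}$$
*Write $\xi_i(\phi)=\phi(Z_i)-\mathbb E\phi(Z_i)$. Then there are $C,\zeta>0$ such that, for large $n$,*
$$P\Big\{\max_{\phi\in\mathcal F_n}\max_{k\le n}\Big|\sum_{i\le k}\xi_i(\phi)\Big|>Cn^{1-\tau}v\Big\}\le n^{-\zeta}.$$

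*Proof.* We may assume $\mathcal F_n=-\mathcal F_n$. Note that
$$\Phi(\tau)=\int_{b+2\tau}^1\{px-(p+1)\tau\}\,dx.$$
Choose a small $\zeta>0$ and points $x_l=1-(L-l)\zeta$, $0\le l\le L$, with $x_0\ge b+2\tau+5\zeta$, such that
$$\sum_{l<L}\zeta\{px_l-(p+1)\tau-\zeta\}\tag{3.8}$$
exceeds the left side of (3.7).

Put $T_l=\lfloor n^{x_l}\rfloor$, $u=n^{-\tau}v$, $t_l=uT_l$ and
$$\nu^l_\phi=\max_{I\subset[1,T_l]}\sum_{i\in I}(\xi_i(\phi)-lu),$$
the maximum being over intervals. Starting from $M_0=\#\mathcal F_n$, we construct numbers $M_l$ with
$$P\big(\#\{\phi:\nu_\phi^l>t_l\}>M_l\big)\le n^{-2\zeta}.\tag{3.9}$$
This is trivial for $l=0$. Assume it for some $l<L$.

*One function.* A Hölder density is bounded, so the covariance of $\xi_i(\phi)$ at lag $k$ is at most $C\min(v,k^{-p})$ in absolute value. A sum over an interval $I$ thus has variance at most $C|I|v^{1-1/p}$. By the Rademacher–Menshov inequality (Serfling, 1970), the maximum of the squared partial sums obeys the same bound in expectation, up to a factor $C\log^2n$. Hence
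$$P\Big\{\max_{I\subset[1,T_{l+1}]}\sum_{i\in I}\xi_i(\phi)>t_l\Big\}\le Cn^{\zeta+b+2\tau-x_l}\log^2n\le\tfrac12.\tag{3.10}$$

*Local counts.* Bound (3.10) also holds for the indicators of the $O(1/v)$ grid cubes of side $n^{-\theta}$ that cover the bounded set. Cut $[1,T_{l+1}]$ into blocks of length $\lfloor t_l\rfloor$, the last possibly shorter. Apply Lemma 3.3 to the centred block sums of these indicators, divided by $t_l$, with $M$ equal to the number of cubes. We may take $\delta=Cn^{-4\zeta}$, since
$$T_{l+1}t_l^{-1-p}\le Cn^{\zeta+pb+(1+p)\tau-px_l}\le Cn^{-4\zeta}.$$
A large constant $j$ makes $mM(44j\delta)^j<1$. So, with probability $1-O(n^{-4\zeta})$, every cube is visited at most $Cv|I|+Ct_l\log^2n$ times in every interval $I\subset[1,T_{l+1}]$.

On this event, with $g=\lceil n^{-\tau}T_l\rceil$ and $w=t_l\log^3n$,
$$\sum_{i\in I}|\xi_i(\phi)|\le w\qquad\text{for all }\phi\in\mathcal F_n\text{ and all such }I\text{ with }|I|\le g.\tag{3.11}$$

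*Enlarging the time range.* Cover $[1,T_{l+1}]$ by at most $2n^\zeta$ consecutive windows of length $T_l$, and apply (3.9) to each. An interval $I$ meets at most $|I|/T_l+2$ windows. Hence, with probability at least $3/4$, all but $2n^\zeta M_l$ functions satisfy $\nu^{l+1}_\phi\le2t_l$.

*Reducing the exceptional set.* Cut $[1,T_{l+1}]$ into blocks $I_1,I_2,\dots$ of length $g$, the last possibly shorter, and put
$$V_k(\phi)=\min\Big\{1,\ w^{-1}\sum_{i\in I_k}\big(\xi_i(\phi)-(l+1)u\big)\Big\}.$$
There are $O(n^{\zeta+\tau})$ blocks. By (3.10) and the preceding paragraph, Lemma 3.3 applies with $M=2n^\zeta M_l$ and
$$\delta=Cn^{\zeta+(p+1)\tau-px_l}\le Cn^{-4\zeta}.$$

Under (3.11) the truncation is inactive, and $\nu_\phi^{l+1}\le w(\nu_\phi+2)$, where $\nu_\phi$ is the maximal interval sum of the $V_k(\phi)$. Take the largest $j$ with $w(5m^22^j+2)\le t_{l+1}$, so that $j=(\zeta+o(1))\log_2n$. Then (3.9) holds at $l+1$ with $M_{l+1}=2n^\zeta mM_l(44j\delta)^j$. This gives
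$$\log M_{l+1}=\log M_l-\big[\zeta\{px_l-(p+1)\tau-\zeta\}+o(1)\big]\frac{\log^2n}{\log2}.$$

By the choice of (3.8), $M_L<1$ for large $n$. So (3.9) at $l=L$ bounds all partial sums by $(L+1)un$, except with probability $n^{-2\zeta}$. □

**Proof of Theorem 2.2.** Fix a small $\eta>0$. Let $\bar n$ be a power of two, and treat all $n\in(\bar n/2,\bar n]$ together.

By (A4), truncating $Y_i$ at $\bar n^\eta$ changes the sample with probability $O(\bar n^{-1})$ and changes $\mathbb ER_n$ by $O(\bar n^{-1})$. At the cost of a factor $\bar n^\eta$, we may thus suppose $|Y_i|\le1$.

Let $y_k=k\eta$ for $0\le k\le k_*$, where $y_{k_*}<\Gamma\le y_{k_*}+\eta$. Put $\delta_k=\exp(-y_k^2\log^2\bar n)$, so that $\omega_c(\delta_k)=\bar n^{-cy_k}$. For $x\in S$, let $x_{k_*}$ be a nearest point of $h\delta_{k_*}\mathbb Z^d$. Then let $x_{k-1}$ be a point of $h\delta_{k-1}\mathbb Z^d$ nearest to $x_k$, with ties broken by a fixed rule.

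Write $K((x-\cdot)/h)$ as the sum of the kernel centred at $x_0$, the successive differences, and a remainder. The $k$th term is bounded by $C\bar n^{-c(y_k-\eta)}$. As $x$ and $n$ vary, it ranges over a family of logarithmic size at most $(dy_k^2+o(1))\log^2\bar n$.

Since $p>1$,
$$\Phi(\tau)=d\Gamma^2\log2\,\Big(1-\frac{2\tau}{1-b}\Big)\Big(1-\frac{2\tau}{p(1+b)}\Big)\ge d\Gamma^2\log2\,\Big(1-\frac{2\tau}{1-b}\Big)^2.$$
After multiplication by the response and rescaling, Lemma 3.4 therefore applies to the $k$th family with
$$\tau_k=\max\Big\{0,\ \frac{1-b}2\Big(1-\frac{y_k}\Gamma\Big)-\eta\Big\}.$$
This family contributes at most $C\bar n^{-c(y_k-\eta)-\tau_k}$ to $|R_n-\mathbb ER_n|$. The expression $cy+\frac{1-b}2(1-y/\Gamma)$ is linear in $y\in[0,\Gamma]$, so
$$c(y_k-\eta)+\tau_k\ge\min\Big\{c\Gamma,\frac{1-b}2\Big\}-(c+1)\eta.$$

The remainder is bounded by $C\bar n^{-c(\Gamma-\eta)}$ and is supported in a cube of side $Ch$. By Lemma 3.4 with $\tau=0$, applied to grid cubes, every such cube contains at most $C\bar nh^d$ observations. So the remainder contributes $O(\bar n^{-c(\Gamma-\eta)})$.

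The exceptional probabilities are summable over dyadic $\bar n$. As $\eta$ is arbitrary,
$$\sup_S|R_n-\mathbb ER_n|=o(n^{-\gamma})\quad a.s.\qquad\text{for }\gamma<\min\{c\Gamma,(1-b)/2\}.$$
The same holds for $f_n$. By (A1) and (A3), both biases are $O(h^s)$. The theorem follows from
$$|r_n-r|\le\frac{|R_n-\psi|+|r|\,|f_n-f|}{f_n}$$
and the lower bound for $f$ on $S$. □

**Proof of Theorem 2.3.** Here $b=1-2\theta$, so $s\theta=(1-b)/2=\theta$ and $1-b^2=4\theta(1-\theta)$. Hence
$$\frac{\theta^2}{\Gamma^2}=\frac{d\log2}{2p}\cdot\frac\theta{1-\theta}=c_*^2,$$
that is, $c\Gamma=\theta c/c_*$. Theorem 2.2 gives every exponent below $\theta\min(1,c/c_*)$. The example of Theorem 2.1 satisfies (A1)–(A5) with $s=1$ and excludes every exponent above $\theta c/c_*$. □

**Proof of Proposition 2.1.** Truncate and group the sample sizes as in the proof of Theorem 2.2. Use one lattice of mesh $h\delta$, where $\omega(\delta)=\bar n^{-2}$. The discretization error is negligible, and the logarithmic size of the resulting family is bounded by a power of $\log\bar n$.

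Cut the sample into blocks of length $m=\lceil\bar n^{1/(1+p)+\eta}\rceil$. By Berbee's (1979) coupling, the odd blocks can be replaced by independent blocks with the same laws, each replacement failing with probability at most $\beta(m)$. The same holds for the even blocks. The total failure probability is $O(\bar n^{-\eta})$.

Put $v=\bar n^{-\theta d}$. The maximal form of Bernstein's inequality, the variance bound used in (3.10), and a union bound show that all centred partial sums are at most
$$\bar n^\eta\big\{(\bar nv^{1-1/p})^{1/2}+m\big\},$$
except with probability $O(\bar n^{-\eta})$. After division by $\bar nv$, the two terms have orders $\bar n^{-(1-b)/2+\eta}$ and $\bar n^{-(1-b)p/(1+p)+2\eta}$. Since $p/(1+p)>1/2$, the proof ends as for Theorem 2.2. □

## References

Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory*, Mathematisch Centrum, Amsterdam.

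Bradley, R. C. (2005). "Basic properties of strong mixing conditions. A survey and some open questions", *Probability Surveys*, **2**, 107–144.

Brown, K. S. (2000). "Semigroups, rings, and Markov chains", *Journal of Theoretical Probability*, **13**, 871–938.

Deb, N. and Mukherjee, D. (2024). "Trade-off between dependence and complexity for nonparametric learning: an empirical process approach", arXiv:2401.08978.

Dehling, H. (1983). "A note on a theorem of Berkes and Philipp", *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **62**, 39–42.

Dehling, H. and Philipp, W. (1982). "Almost sure invariance principles for weakly dependent vector-valued random variables", *The Annals of Probability*, **10**, 689–701.

Diaconis, P. and Ram, A. (2000). "Analysis of systematic scan Metropolis algorithms using Iwahori–Hecke algebra techniques", *Michigan Mathematical Journal*, **48**, 157–190.

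Escanciano, J. C. (2020). "Uniform rates for kernel estimators of weakly dependent data", arXiv:2005.09951.

Giné, E. and Guillou, A. (2002). "Rates of strong uniform consistency for multivariate kernel density estimators", *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **38**, 907–921.

Hansen, B. E. (2008). "Uniform convergence rates for kernel estimation with dependent data", *Econometric Theory*, **24**, 726–748.

Hoffmann-Jørgensen, J. (1974). "Sums of independent Banach space valued random variables", *Studia Mathematica*, **52**, 159–186.

Johannes, J. and Subba Rao, S. (2007). "Nonparametric estimation for dependent data with an application to panel time series", arXiv:0706.3923.

Kassabov, M. (2011). "Subspace arrangements and property T", *Groups, Geometry, and Dynamics*, **5**, 445–477.

Kim, T. Y. and Cox, D. (1996). "Uniform strong consistency of kernel density estimators under dependence", *Statistics & Probability Letters*, **26**, 179–185.

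Kim, T. Y. and Kim, D. (2002). "Kernel regression estimation under dependence", *Journal of the Korean Statistical Society*, **31**, 359–368.

Lovas, A. and Tukora, M. (2026). "Robust nonparametric methods for α-mixing sequences via median-of-means", arXiv:2610.15974.

Serfling, R. J. (1970). "Moment inequalities for the maximum cumulative sum", *The Annals of Mathematical Statistics*, **41**, 1227–1234.

Singer, J. (1938). "A theorem in finite projective geometry and some applications to number theory", *Transactions of the American Mathematical Society*, **43**, 377–385.
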